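# Validity of the subgradient marching algorithm: a proof by one induction

Claude

*Autonomous unpublished manuscript*

**Abstract** This note gives a short proof of a theorem of Benmansour, Carlier, Peyré and Santambrogio: for a positive isotropic metric on a finite grid, Subgradient Marching returns a supergradient of the upwind geodesic distance with respect to the metric. The proof is one application of the Cauchy–Schwarz inequality inside one induction. It needs no comparison principle, concavity, differentiability or passage to the limit. It holds on every finite connected Cartesian grid, in every dimension, however ties are broken. The comparison principle and the concavity of the distance, on which the original proof relies, become corollaries.

**Mathematics Subject Classification** 65K10 · 65D25 · 35F21

## 1 Introduction

The subject of this note is the dependence of a discrete geodesic distance on the metric. The aim is to justify, as directly as possible, the algorithm introduced in [1] to differentiate this distance.

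### 1.1 Supergradients of geodesic distances

Fix a source $x_s$ in a finite connected grid. To a metric $\xi>0$, Fast Marching associates a distance map $\mathcal U^\xi$ that solves an upwind discretization of $\|\nabla\mathcal U\|=\xi$. Subgradient Marching formally differentiates each update of this computation, and so attaches a vector $g_x$ to each grid point $x$.

The map $\xi\mapsto\mathcal U^\xi(x)$ need not be differentiable, since the neighbors used in an update may switch when $\xi$ varies. Theorem 3.3 of [1] states that $g_x$ is nevertheless always a supergradient:

$$
\mathcal U^\eta(x)\le \mathcal U^\xi(x)+\langle g_x,\eta-\xi\rangle\qquad\text{for every metric }\eta. \tag{1.1}
$$

(Supergradients are called subgradients in [1].) This property justifies the use of $g_x$ in descent methods for landscape design and traffic congestion.

### 1.2 Previous works

*Distance computation.* The upwind scheme is that of Rouy and Tourin [10]. Its solution in a single pass is due to Tsitsiklis [12] and Sethian [11].

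*The original proof.* The argument of [1] first establishes a comparison principle and deduces that the distance is concave in $\xi$. It then identifies $g_x$ with a true gradient when the values of $\mathcal U^\xi$ are pairwise distinct. A general metric is approximated by such metrics, built to respect the rule that breaks ties. The conclusion follows from the continuity of the recursion and the closedness of the graph of the superdifferential. We know of no other written proof of (1.1) that covers ties.

*Differentiation of Eikonal solvers.* Deckelnick, Elliott and Styles [5] compute derivatives through a discrete adjoint equation. Mirebeau and Dreo [7] write the linearized scheme as a single weighted sum, as we do below, and evaluate it in reverse mode; see also [3, 8]. Gahtan, Shpund and Bronstein [6] treat Randers metrics and, at a switch of stencil, appeal to limits of gradients. These works are mainly concerned with computing and using the derivative.

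*Optimal control.* The upwind scheme is known to be the dynamic programming equation of a stochastic shortest path problem; see [4, 12, 13], and [9] for the equivalence of the upwind and variational updates. In such problems the cost of a fixed policy is linear in the running cost and bounds the value function from above [2]. This classical verification principle is the idea behind our proof. Its continuous counterpart, that every geodesic gives a supergradient, is noted in [1, Sect. 1.3].

To derive (1.1) from that theory, one would convert the scheme into a control problem, identify an optimal policy and match its cost with $g_x$. The proof below needs none of these steps, and uses no result from these works.

### 1.3 Contributions

We prove directly that the linear form $\eta\mapsto\langle g_x,\eta\rangle$ lies above $\eta\mapsto\mathcal U^\eta(x)$ and touches it at $\xi$. Only the parental relations of $\xi$ enter the argument. They are never compared with those of another metric, so ties need no separate treatment.

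The algorithm and the theorem belong to [1]; the contribution is the proof in Sect. 3.2. Sections 2 and 3.1 recall the setting. They include, for completeness, a proof of the correctness of Fast Marching, which [1] takes as known.

## 2 Discrete geodesic distances

### 2.1 Discretization

Let $\Omega\subset\mathbb Z^d$ be finite and connected for the nearest neighbor relation. Fix a source $x_s\in\Omega$ and a step $h>0$. The square grid of [1] is $\Omega=\{0,\dots,n-1\}^2$. A *metric* is a vector $\xi\in\mathbb R^\Omega$ with positive entries. We write $\langle\cdot,\cdot\rangle$ for the Euclidean product of $\mathbb R^\Omega$, $\mathbb 1_x$ for the Dirac vector at $x$, and $t_+=\max(t,0)$.

The neighbors of $x$ on the $k$-th axis form the set $\mathcal N_k(x)=\{x-e_k,x+e_k\}\cap\Omega$. For $v\in\mathbb R^\Omega$, put

$$
Dv(x)=\frac1h\Big(\sum_{k=1}^d\ \max_{y\in\mathcal N_k(x)}\big(v(x)-v(y)\big)_+^2\Big)^{1/2}, \tag{2.1}
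$$

where an empty maximum is $0$. The discrete Eikonal equation is

$$
\mathcal U(x_s)=0,\qquad D\mathcal U(x)=\xi(x)\quad\text{for }x\ne x_s. \tag{2.2}
$$

We call $v$ a *subsolution* for $\eta\in\mathbb R^\Omega$ if $v(x_s)=0$ and $Dv(x)\le\eta(x)$ for $x\neq x_s$.

### 2.2 Fast marching propagation

Start with $\mathcal U(x_s)=0$ and $\mathcal U=+\infty$ elsewhere. At each step, tag as *Known* a point of least value among those not yet *Known*, and update each of its neighbors that is not *Known*.

To update $x$, select a *Known* neighbor of least value on each axis that has one, and call $S$ the set of selected points. The new value of $x$ is the solution $u$ of

$$
F_x(u):=\sum_{y\in S}\big(u-\mathcal U(y)\big)_+^2=h^2\xi(x)^2. \tag{2.3}
$$

There is exactly one solution, because $F_x$ goes continuously from $0$ to $+\infty$ and is strictly increasing where it is positive. All ties may be broken arbitrarily. Since $\Omega$ is connected, every point is tagged with a finite value. We denote the output by $\mathcal U^\xi$. It does not depend on how ties are broken, but we do not use this fact; it follows from Corollary 4.1.

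**Proposition 2.1** (classical, see [11, 12]) *For $\xi>0$, the map $\mathcal U^\xi$ solves (2.2).*

*Proof* Between two steps, a point $x\ne x_s$ that is not *Known* has value at least $t$ if and only if $F_x(t)\le h^2\xi(x)^2$. Here $F_x=0$ if $x$ has no *Known* neighbor. When a point is tagged with value $t$, all remaining values are at least $t$. Tagging it changes no $F_x(t)$, so they are still at least $t$ after the updates. Points are therefore tagged in nondecreasing order of value. Hence the neighbors tagged after $x$ contribute nothing to $D\mathcal U^\xi(x)$, and (2.3) at the last update of $x$ gives (2.2). □

### 2.3 Parental relations

The *parents* of $x\ne x_s$ are the points $y\in S$ with $\mathcal U(y)<u$ at the last update of $x$. They form a nonempty set $P(x)$ of neighbors of $x$ **lying on distinct axes**. By (2.3),

$$
\alpha_{x,y}:=\mathcal U^\xi(x)-\mathcal U^\xi(y)>0\quad\text{for }y\in P(x),\qquad \sum_{y\in P(x)}\alpha_{x,y}^2=h^2\xi(x)^2. \tag{2.4}
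$$

## 3 Subgradient marching algorithm

### 3.1 The recursion

Each time it updates a value, Subgradient Marching also updates a vector, using the vectors of the current parents. These parents are *Known*, so their vectors no longer change. The final vectors $g_x\in\mathbb R^\Omega$ are given by $g_{x_s}=0$ and

$$
g_x=\frac1{A_x}\Big(h^2\xi(x)\,\mathbb 1_x+\sum_{y\in P(x)}\alpha_{x,y}\,g_y\Big),\qquad A_x=\sum_{y\in P(x)}\alpha_{x,y}>0. \tag{3.1}
$$

For $d=2$, $g_x$ is the vector written $\nabla_\xi\mathcal U_{i,j}$ in [1]:

- With two parents, (3.1) is formula (3.1) of [1].
- With one parent $y$, (2.4) gives $\alpha_{x,y}=h\xi(x)$, so that $g_x=g_y+h\mathbb 1_x$. These are formulas (3.2) and (3.3) of [1].
- If the two selected values differ by exactly $h\xi(x)$, the larger one has weight $\alpha_{x,y}=0$. Counting that point as a parent would not change $g_x$.

### 3.2 Validity of the algorithm

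The following statement contains Theorem 3.3 of [1].

**Theorem 3.1** *Let $\xi>0$, and let $\mathcal U^\xi$ and $(g_x)_{x\in\Omega}$ be computed by Subgradient Marching, with ties broken in any way. Let $v$ be a subsolution for some $\eta\in\mathbb R^\Omega$. Then, for every $x\in\Omega$,*

$$
v(x)\le\langle g_x,\eta\rangle\qquad\text{and}\qquad\mathcal U^\xi(x)=\langle g_x,\xi\rangle. \tag{3.2}
$$

*In particular (1.1) holds: $g_x$ is a supergradient of $\eta\mapsto\mathcal U^\eta(x)$ at $\xi$.*

*Proof* We prove (3.2) by induction, taking the points in order of increasing $\mathcal U^\xi$. At $x_s$ all terms vanish. Let $x\ne x_s$. By (2.4) its parents come earlier, so (3.2) holds for them. All sums below are over $y\in P(x)$.

The parents lie on distinct axes, so (2.1) gives

$$
\sum\big(v(x)-v(y)\big)_+^2\le h^2Dv(x)^2\le h^2\eta(x)^2 .
$$

The weights are positive and $\eta(x)\ge Dv(x)\ge0$. The Cauchy–Schwarz inequality and (2.4) therefore yield

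$$
\sum\alpha_{x,y}\big(v(x)-v(y)\big)\le h^2\xi(x)\eta(x). \tag{3.3}
$$

Using in turn (3.3), the induction hypothesis and (3.1), we obtain

$$
\begin{aligned}
A_x\,v(x)&\le h^2\xi(x)\eta(x)+\sum\alpha_{x,y}\,v(y)\\
&\le h^2\xi(x)\eta(x)+\sum\alpha_{x,y}\,\langle g_y,\eta\rangle=A_x\,\langle g_x,\eta\rangle .
\end{aligned}
$$

For $(v,\eta)=(\mathcal U^\xi,\xi)$ both inequalities are equalities, the first by (2.4) and the second by the induction hypothesis. Dividing by $A_x$ completes the induction.

For a metric $\eta$, Proposition 2.1 allows the choice $v=\mathcal U^\eta$. Subtracting the two relations in (3.2) gives (1.1). □

The competitor $\eta$ may also have zero entries. Any solution of (2.2) with right-hand side $\eta\ge0$ is a subsolution, so (1.1) holds whichever solution is taken to define $\mathcal U^\eta$.

## 4 Applications

This section draws two consequences of Theorem 3.1. Neither was used in its proof.

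### 4.1 Comparison and concavity

We first recover Lemma 3.2 and Proposition 3.1 of [1] for positive metrics.

**Corollary 4.1** *For $\xi>0$, equation (2.2) has a unique solution. For each $x\in\Omega$, the map $\xi\mapsto\mathcal U^\xi(x)$ is nondecreasing, concave and positively $1$-homogeneous on the set of positive metrics.*

*Proof* Let $V$ be any solution of (2.2). For $x\ne x_s$, choose a maximizing neighbor on each axis that contributes a positive term to $DV(x)$. These points lie on distinct axes and satisfy (2.4) with $V$ in place of $\mathcal U^\xi$. Together with $V(x_s)=0$, this is all that the definition (3.1) and the proof of (3.2) require. Taking $\eta=\xi$ there shows that every solution is at most $V$. As $V$ was arbitrary, the solution is unique.

Now write $g_x^\xi$ for a vector computed from the metric $\xi$. By (3.2),

$$
\mathcal U^\eta(x)=\min_{\xi>0}\ \langle g_x^\xi,\eta\rangle\qquad\text{for every }\eta>0,
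$$

and the minimum is attained at $\xi=\eta$. By (3.1) these linear forms have nonnegative coefficients. Their minimum is thus nondecreasing, concave and positively $1$-homogeneous. □

### 4.2 Convex energies

Let $d_\xi(x_s,x_t)$ be the discrete distance from a source $x_s$ to a point $x_t$, and let $g_{s,t}$ be the corresponding vector (3.1). The convex problems of [1] minimize finite sums of the form

$$
\mathcal E(\xi)=\sum_{s,t}\mathcal E_{s,t}\big(d_\xi(x_s,x_t)\big)+J(\xi).
$$

**Corollary 4.2** *Assume that $J$ is convex and differentiable, and that each $\mathcal E_{s,t}$ is convex, differentiable and nonincreasing. Let $\xi>0$ and $c_{s,t}=\mathcal E'_{s,t}(d_\xi(x_s,x_t))$. Then $\nabla J(\xi)+\sum_{s,t}c_{s,t}\,g_{s,t}$ is a subgradient at $\xi$ of $\mathcal E$ on the set of positive metrics.*

*Proof* For $\eta>0$, convexity, (1.1) and $c_{s,t}\le0$ give

$$
\mathcal E_{s,t}\big(d_\eta(x_s,x_t)\big)-\mathcal E_{s,t}\big(d_\xi(x_s,x_t)\big)\ge c_{s,t}\big(d_\eta(x_s,x_t)-d_\xi(x_s,x_t)\big)\ge c_{s,t}\langle g_{s,t},\eta-\xi\rangle .
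$$

Sum over $(s,t)$ and add $J(\eta)-J(\xi)\ge\langle\nabla J(\xi),\eta-\xi\rangle$. □

## 5 Conclusion

The recursion of Subgradient Marching was found by differentiation, but its validity can be proved without derivatives. At a positive metric $\xi$, its weights give the linear inequality (3.3), which every subsolution satisfies and which is an equality for $\mathcal U^\xi$. Propagating this inequality from the source proves the theorem, whether or not the distance is differentiable at $\xi$.
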